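\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\def\M{\mathcal{M}}
\def\Z{\mathcal{Z}}
\def\LL{\mathcal{L}}
\def\bM{\bar{\mathbf{M}}}

\title{The Cost of Landmark Design for Alternating Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Landmark Alternating Diffusion (LAD) accelerates Alternating Diffusion (AD) by routing it through a landmark set, with a normalization parameter $\alpha\in[0,1]$. For landmarks drawn from a fixed smooth density, the limit operator can be steered by that density when $\alpha<1$, and does not depend on it when $\alpha=1$. We determine how far these facts extend to arbitrary landmark sets, for Gaussian kernels of bandwidth $\epsilon$ on a $d$-dimensional manifold. All values of $\alpha$ attain the same limits, at very different costs. For nonuniform data, the least number of landmarks that recovers AD at every data point is $\epsilon^{-d/2+o(1)}$ for fixed $\alpha<1$, and $\exp((A+o(1))\epsilon^{-1/2})$ for $\alpha=1$, where $A$ is an explicit Agmon distance. A Hamilton--Jacobi equation gives the constant throughout the transition. At $\alpha=1$ we also find the sharp, stretched exponential threshold for averaged errors, and an exponential separation between pointwise and eigenvalue convergence.
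\end{abstract}

\maketitle

\section{Introduction}

When several sensors record one system, a basic task is to extract what the recordings have in common. Alternating diffusion (AD) \cite{LT} does so by multiplying the Markov matrices built from the individual sensors, and its limit under a common manifold model was studied in \cite{TW}. To avoid decomposing a large matrix, Yeh, Wu, Talmon and Tsui \cite{LAD} proposed landmark alternating diffusion (LAD). As in the single-sensor algorithm ROSELAND \cite{SW}, each transition passes through one of $m$ landmarks. In addition, each landmark is weighted by the power $-\alpha$ of its degree, in the spirit of diffusion maps \cite{CL}.

Our subject is the interaction between this normalization and the choice of landmarks. For landmarks sampled from a fixed smooth density, two conclusions are reached in \cite{LAD}. First, the density can be designed so that $1/2$-LAD recovers AD or, for identical sensors, the Laplace--Beltrami operator \cite[Corollaries 4.7 and 4.9]{LAD}. Second, the limit of $1$-LAD does not depend on the density, and differs from that of AD for nonuniform data \cite[Corollary 4.8]{LAD}. The convergence holds at all data points simultaneously once $m\gg\epsilon^{-d/2-2}\log n$, where $n$ is the sample size \cite[Theorem 4.10]{LAD}. The idea of designing the density goes back to \cite{SW}. The same normalization has since been used to remove the landmark density from vector diffusion maps \cite{LAVDM}, again for fixed smooth densities. In a different direction, \cite{Sch} assesses landmarks by how well their kernel translates align with the leading eigenfunctions. We know of no earlier work that identifies the limits attainable by arbitrary landmark sets, or that bounds their size from below in terms of $\alpha$.

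In this paper we do both, allowing the landmarks to depend on the data and on the bandwidth in any way. It turns out that $1$-LAD \emph{can} recover AD, along with every limit available to any other $\alpha$. The normalization only changes the price. Let $p$ be the nonconstant sampling density seen by the second sensor. If $1-\alpha\gg\sqrt\epsilon$, the least number of landmarks that recovers AD at all data points satisfies
\[
\log m\sim\frac d2\log\frac1\epsilon+\frac{\log(\max p/\min p)}{1-\alpha}\,.
\]
This growth saturates in the window $1-\alpha\asymp\sqrt\epsilon$, and at $\alpha=1$ we have
\[
\log m\sim\frac1{\sqrt\epsilon}\,\max_{x}\ \inf_\gamma\int_\gamma\sqrt{\log\frac{\max p}{p}}\;ds\,,
\]
where $\gamma$ joins $x$ to a maximizer of $p$. More generally, no subexponential number of landmarks can give $1$-LAD a uniform limit other than the one in \cite{LAD}, while exponentially many can. The barrier persists, with a smaller exponent that we determine, when the error is averaged over the data. It disappears if $o(n)$ data points may be discarded or, for identical sensors, if only the leading eigenvalues matter.

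Several ideas in the proofs are borrowed. The distance above is the one that governs the decay of semiclassical ground states \cite{Agmon,Simon}. Passing from a kernel equation to a Hamilton--Jacobi equation by taking logarithms is standard for selection--mutation models \cite{DJMP,BMP}, and we justify it by the monotonicity argument of \cite{BS}. The quadrature step follows the idea of averaging sets \cite{SZ}. What is new is that consistency of LAD forces the degrees of \emph{any} landmark set to solve such an equation.

Section \ref{sec:back} recalls the algorithms. Section \ref{sec:main} describes the model and states the results. The proofs are collected in Section \ref{sec:proof}.

\section{Background on Landmark Alternating Diffusion (LAD)}\label{sec:back}

Two sensors observe points $x_1,\dots,x_n$ of a space $\M$ through maps $\iota^{(1)},\iota^{(2)}$ into Euclidean spaces. We use the Gaussian affinities
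\[
K^{(\ell)}(x,y)=\exp\Big(-\frac{\|\iota^{(\ell)}(x)-\iota^{(\ell)}(y)\|^2}{2\epsilon}\Big),\qquad \ell=1,2\,.
\]
Two bandwidths in a fixed ratio are covered by rescaling one sensor. Let $\mathbf M^{(\ell)}$ be the matrix $[K^{(\ell)}(x_i,x_j)]$ with its rows normalized to sum to one. The AD matrix is $\mathbf M=\mathbf M^{(1)}\mathbf M^{(2)}$.

Given landmarks $z_1,\dots,z_m\in\M$, put $\bar{\mathbf W}^{(\ell)}_{ik}=K^{(\ell)}(x_i,z_k)$ and $\bar{\mathbf D}^{(2)}=\operatorname{diag}(\bar{\mathbf W}^{(2)\top}\bar{\mathbf W}^{(2)}\mathbf 1_m)$. The $\alpha$-LAD matrix of \cite{LAD} is
\[
\bM_\alpha=(\bar{\mathbf D}^{(1)}_\alpha)^{-1}\,\bar{\mathbf W}^{(1)}(\bar{\mathbf D}^{(2)})^{-\alpha}\,\bar{\mathbf W}^{(2)\top}\in\mathbb R^{n\times n},
\]
where the diagonal matrix $\bar{\mathbf D}^{(1)}_\alpha$ makes each row sum to one.

\section{Landmark Design under the Manifold Setup}\label{sec:main}

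\subsection{Manifold setting}

\begin{assumption}\label{asp}
\begin{enumerate}
\item $\M$ is a smooth, compact, connected $d$-dimensional manifold without boundary. Each $\iota^{(\ell)}$ is a smooth embedding, with induced metric $g^{(\ell)}$ and volume measure $dV^{(\ell)}$.
\item The data are i.i.d.\ with law $\nu=p^{(\ell)}dV^{(\ell)}$, where $p^{(\ell)}$ is smooth and positive. We abbreviate $p=p^{(2)}$.
\item As $n\to\infty$, we have $\epsilon=\epsilon(n)\to0$ and $n\ge\epsilon^{-2d-3}$.
\item $\alpha=\alpha(n)\in[0,1]$, and $\kappa:=\lim(1-\alpha)/\sqrt\epsilon$ exists in $[0,\infty]$.
\end{enumerate}
\end{assumption}

A fixed $\alpha<1$ corresponds to $\kappa=\infty$, and $\alpha=1$ to $\kappa=0$. All statements below hold on a single event of probability one, which does not depend on the landmarks.

\begin{definition}
A {\em design} is a choice, for each $n$, of $m=m(n)$ landmarks in $\M$, with repetitions allowed. It may depend on the data and on the model. For $1\le r\le\infty$, it {\em realizes} an operator $\LL:C^\infty(\M)\to C(\M)$ in $\ell^r$ if, for every $f\in C^\infty(\M)$ and $\boldsymbol f=(f(x_i))_{i=1}^n$, the errors
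\begin{equation}\label{eq:err}
e_i=\frac{(\bM_\alpha\boldsymbol f)_i-f(x_i)}{\epsilon}-\LL f(x_i)
\end{equation}
satisfy $\frac1n\sum_i|e_i|^r\to0$, or $\max_i|e_i|\to0$ when $r=\infty$.
\end{definition}

The case $r=\infty$ is the mode of convergence in \cite{LAD}. We do not require $m\le n$. Whenever $n\ge\epsilon^{-3d}m$, the landmarks in all our constructions can be taken to be distinct data points (Lemma \ref{lem:red}).

For a positive $q\in C^1(\M)$, set $\LL[q]=\LL^{(1)}_q+\LL^{(2)}$, where
\begin{align*}
\LL^{(1)}_qf&=\tfrac12\Delta^{(1)}f+g^{(1)}\big(\nabla^{(1)}\log(qp^{(1)}),\nabla^{(1)}f\big),\\
\LL^{(2)}f&=\tfrac12\Delta^{(2)}f+g^{(2)}\big(\nabla^{(2)}\log p^{(2)},\nabla^{(2)}f\big).
\end{align*}
The limit of AD is $\LL[1]$. A fixed smooth landmark density $p_\Z$ with respect to $dV^{(2)}$ corresponds to the function $q=p_\Z^{1-\alpha}p^{-\alpha}$ of \cite[Theorem 4.6]{LAD}, which is $1/p$ when $\alpha=1$. We work with the intrinsic form above. We do not rely on the coordinate formula printed there, whose coefficients differ from ours when $g^{(1)}\ne g^{(2)}$.

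\begin{definition}
The {\em potential} of $q$ is $U=\log\frac{\max(qp)}{qp}\ge0$. With lengths measured in $g^{(2)}$ and infima taken over absolutely continuous curves starting at $x$, put
\begin{align*}
v_\kappa(x)&=\inf_\gamma\int_0^\infty e^{-\kappa t}\Big(\tfrac14|\dot\gamma|^2+U(\gamma)\Big)dt\qquad(0<\kappa<\infty),\\
v_0(x)&=\inf_{\gamma:\ U(\gamma(1))=0}\int_0^1\sqrt{U(\gamma)}\,|\dot\gamma|\,dt\,,
\end{align*}
and $A_\kappa(q)=\max_\M v_\kappa$. The {\em cost} of $q$ is
\[
\Lambda=\frac{A_\kappa(q)}{\sqrt\epsilon}\quad\text{if }\kappa<\infty,\qquad\quad
\Lambda=\frac d2\log\frac1\epsilon+\frac{\max U}{1-\alpha}\quad\text{if }\kappa=\infty\,.
\]
\end{definition}

For $0<\kappa<\infty$, the function $v_\kappa$ is Lipschitz and is the unique continuous viscosity solution of
\begin{equation}\label{eq:HJ}
\kappa v+|\nabla^{(2)} v|^2=U\quad\text{on }\M\,;
\end{equation}
see \cite[Theorems 3.3 and 4.4]{DFIZ}. For all finite $\kappa$, we have $A_\kappa(q)>0$ unless $qp$ is constant.

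\subsection{Main results}

We first identify the attainable limits. The answer does not involve $\alpha$.

\begin{theorem}\label{thm:lim}
An operator is realized in $\ell^\infty$ by some design if and only if it equals $\LL[q]$ for a positive $q\in C^1(\M)$.
\end{theorem}

The main theorem gives the number of landmarks that each limit requires.

\begin{theorem}\label{thm:main}
Let $q\in C^1(\M)$ be positive, with $qp$ nonconstant.
\begin{enumerate}[(i)]
\item If a design realizes $\LL[q]$ in $\ell^r$, where $d<r\le\infty$ or $r=d=1$, then
\[
\log m\ge(1-o(1))\Lambda\,.
\]
For $q=1$, the same bound holds for every design with $\|\bM_\alpha-\mathbf M\|_2=O(\epsilon)$, where $\|\cdot\|_2$ is the spectral norm.
\item Some design realizes $\LL[q]$ in $\ell^\infty$ with
\[
\log m\le(1+o(1))\Lambda\,.
\]
If $q=1$, and either $\kappa>0$ or $p$ has a unique maximizer, this design also satisfies $\|\bM_\alpha-\mathbf M\|_2=o(\epsilon)$.
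\end{enumerate}
\end{theorem}

Here is the heuristic behind \eqref{eq:HJ}. The degree of a landmark is meant to estimate $p\,p_\Z$. If $p_\Z=e^{-v/\sqrt\epsilon}$, Gaussian smoothing inflates it by the factor $e^{|\nabla v|^2}$. At $\alpha=1$ the density itself cancels, but this factor remains. The landmarks can therefore act on the limit, provided that their density keeps an exponential slope over macroscopic distances.

Two consequences are immediate from the theorems.

\begin{corollary}
Let $\alpha=1$ and $\log m=o(\epsilon^{-1/2})$. If the design realizes an operator in $\ell^\infty$, that operator is $\LL[1/p]$. For every $a>0$, this is false under the weaker condition $\log m\le a\epsilon^{-1/2}$.
\end{corollary}

For the last statement, take $q$ with $U$ small and nonzero. The corollary marks the exact extent of the landmark independence in \cite[Corollary 4.8]{LAD}. In particular, when $\epsilon$ is a negative power of $n$, no subset of the data gives $1$-LAD a different uniform limit.

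\begin{corollary}
Let $p$ be nonconstant. The least number of landmarks that realizes the limit of AD in $\ell^\infty$ is $\epsilon^{-d/2+o(1)}$ for each fixed $\alpha<1$, and $\exp((A_0(1)+o(1))\epsilon^{-1/2})$ for $\alpha=1$.
\end{corollary}

For example, let the second sensor see the unit circle with $p(\vartheta)\propto e^{a\cos\vartheta}$, $a>0$. Then $U=2a\sin^2(\vartheta/2)$ and $A_0(1)=\sqrt{8a}$. Whatever the first sensor is, $1/2$-LAD needs $\epsilon^{-1/2+o(1)}$ landmarks, while $1$-LAD needs $\log m\sim\sqrt{8a/\epsilon}$.

One may suspect that the lower bound comes from insisting on the worst data point. The next theorem shows that even the mean absolute error needs a stretched exponential number of landmarks.

\begin{theorem}\label{thm:avg}
Let $\alpha=1$, let $q$ be as in Theorem \ref{thm:main}, and let $1\le r<d$. Given a sequence $m_n$, there is a design that realizes $\LL[q]$ in $\ell^r$, with $m\le m_n$ for large $n$, if and only if
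\[
\epsilon^{r/(2d)}\log m_n\to\infty\,.
\]
\end{theorem}

In the remaining case $r=d\ge2$, monotonicity in $r$ places the threshold at $\log m=\epsilon^{-1/2+o(1)}$. Our last result shows where the lower bounds stop.

\begin{theorem}\label{thm:cheap}
Let $\alpha=1$ and let $q\in C^1(\M)$ be positive. There is a design with $m\le\epsilon^{-d/2-o(1)}$ such that:
\begin{enumerate}[(i)]
\item for $\LL=\LL[q]$, the errors \eqref{eq:err} tend to zero uniformly outside a set of $o(n)$ indices that does not depend on $f$;
\item if $\iota^{(1)}=\iota^{(2)}$, then for each fixed $j$ the $j$-th smallest eigenvalue of $(I-\bM_1)/\epsilon$ converges to that of $-\LL[q]$.
\end{enumerate}
\end{theorem}

Thus, for identical sensors, polynomially many landmarks give $1$-LAD the limiting eigenvalues of AD, although pointwise recovery takes exponentially many. The choice $\alpha=1$ does not protect the spectrum from the landmarks once their density may vary at the scale $\sqrt\epsilon$.

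\section{Proof of the Main Theorems}\label{sec:proof}

\subsection{Background material}

Put $h=\sqrt\epsilon$. Dependence on $n$ is suppressed, and inequalities are asserted for large $n$. The geodesic distance $|xy|$, the balls $B(x,s)$, and $\nabla$, $\exp$, $dV$ refer to $g^{(2)}$. We write $[f]_B$ for the average of $f$ over $B$. Positive constants $c,C$ do not depend on $n$. The symbol $\Gamma(x,z)$ stands for a function $Ch^{-d}e^{-c|xz|^2/h^2}$, whose constants may change from line to line.

Let $k_\ell=(2\pi\epsilon)^{-d/2}K^{(\ell)}$ and
\[
b(z)=\int k_2(z,y)\,d\nu(y),\quad H(x,z)=\int k_2(x,y)k_2(y,z)\,d\nu(y),\quad G(x,z)=\frac{H(x,z)}{b(z)}\,.
\]
We have $\|\iota^{(\ell)}(x)-\iota^{(\ell)}(z)\|\asymp|xz|$. Hence $k_1,k_2,H,G$ are at most $\Gamma$, and are at least $ch^{-d}$ when $|xz|\le3h$. The derivatives of order $j$ of $k_1,k_2,H$ are at most $h^{-j}\Gamma$, with $c$ independent of $j$. In normal coordinates one sees that $b\to p$ and
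\begin{equation}\label{eq:G}
h^dG(x,\exp_x(hw))\to(4\pi)^{-d/2}e^{-|w|^2/4},
\end{equation}
uniformly in $x$ and locally uniformly in $w$.

For a finite positive measure $\mu$, define
\[
\Phi_\mu(x)=\int k_1(x,\cdot)\,d\mu,\quad Q_\mu f(x)=\frac{\int k_1(x,\cdot)f\,d\mu}{\Phi_\mu(x)},\quad Pf(z)=\frac{\int k_2(z,\cdot)f\,d\nu}{b(z)}\,.
\]
A landmark set is encoded by $\zeta=\sum_k\delta_{z_k}$. To this or any other finite positive measure $\zeta$ we attach
\[
u=\int H(\cdot,z)\,d\zeta(z),\qquad \mu=b\,u^{-\alpha}\zeta,\qquad T_\zeta=Q_\mu P\,.
\]
We call $u$ the {\em degree} and $\mu$ the {\em effective measure} of $\zeta$. The kernel of $T_\zeta$ with respect to $\nu$ is
\[
t_\zeta(x,y)=\frac{a_\zeta(x,y)}{\int a_\zeta(x,\cdot)\,d\nu},\qquad a_\zeta(x,y)=\int k_1(x,z)k_2(z,y)u(z)^{-\alpha}d\zeta(z)\,.
\]
Eliminating $\zeta$ gives the identity on which the proofs rest:
\begin{equation}\label{eq:key}
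u(x)=\int G(x,z)\,u(z)^\alpha\,d\mu(z)\,.
\end{equation}

Given $q$, let $\mu_q=e^{-U}dV$, which is proportional to $q\nu$, and let $\rho=d\mu_q/dV^{(1)}$, which is proportional to $qp^{(1)}$. The usual Taylor expansion in normal coordinates \cite{CL} gives $\Phi_{\mu_q}\to\rho$ and
\begin{equation}\label{eq:exp}
Pf=f+h^2\LL^{(2)}f+o(h^2),\qquad Q_{\mu_q}f=f+h^2\LL_q^{(1)}f+o(h^2),
\end{equation}
uniformly on $\M$, for smooth $f$. Only one derivative of $\rho$ is needed here, because $\rho$ multiplies $f-f(x)$.

The sample enters through one fact. Almost surely, there are maps $\tau:\M\to\{x_1,\dots,x_n\}$ that push $\nu$ to the empirical measure and move each point by $O(n^{-1/d}\log n)$ if $d\ge2$ \cite[Theorem 2]{GGHS}. If $d=1$, the monotone map and the Dvoretzky--Kiefer--Wolfowitz inequality give $O(\sqrt{\log n/n})$. By Assumption \ref{asp}, both bounds are $o(h^4)$. We fix such a realization.

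\begin{lemma}\label{lem:red}
Uniformly over all landmark sets,
\begin{equation}\label{eq:red}
n(\bM_\alpha)_{ij}=(1+o(h^2))\,t_\zeta(x,y)\qquad\text{if }\tau(x)=x_i,\ \tau(y)=x_j\,.
\end{equation}
A design realizes $\LL$ in $\ell^r$ if and only if $(T_\zeta f-f)/h^2\to\LL f$ in $L^r$ for all smooth $f$. Also, $\|\bM_\alpha-\mathbf M\|_2$ is $O(h^2)$, or $o(h^2)$, if and only if the norm of $T_\zeta-Q_\nu P$ on $L^2(\nu)$ is. If $n\ge\epsilon^{-3d}m$, the landmarks in $\bM_\alpha$ can be replaced by distinct data points without affecting \eqref{eq:red}.
\end{lemma}

\begin{proof}
Since $\log K^{(\ell)}$ is $Ch^{-2}$-Lipschitz, moving its arguments by $o(h^4)$ multiplies $K^{(\ell)}$ by $1+o(h^2)$. Relative errors of this order are preserved by positive sums, and by boundedly many products, quotients and powers $\alpha$. This proves \eqref{eq:red}, and its analogue for $\mathbf M$ and $Q_\nu P$. It follows that $(\bM_\alpha\boldsymbol f)_i=T_\zeta f(x)+o(h^2)$ when $\tau(x)=x_i$, which gives the second claim.

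The step kernel $n(\bM_\alpha-\mathbf M)_{ij}$ defines an operator of norm $\|\bM_\alpha-\mathbf M\|_2$. By positivity, it differs from $T_\zeta-Q_\nu P$ by $o(h^2)(\|T_\zeta\|+\|Q_\nu P\|)$. Schur's test gives $\|Q_\nu P\|\le C$, and the third claim follows.

Finally, $\tau(B(z_k,h^5))$ contains at least $cnh^{5d}\ge m$ data points. So distinct replacements within distance $o(h^4)$ can be chosen one at a time.
\end{proof}

Besides the $L^r$ norms, we use $\|f\|_*=\sup_y[|f|]_{B(y,h)}$. Write $\iota=\iota^{(1)}$.

\begin{lemma}\label{lem:grad}
In each of these norms, $(T_\zeta f-f)/h^2\to\LL f$ for all smooth $f$ if and only if $(Q_\mu f-f)/h^2\to(\LL-\LL^{(2)})f$ for all smooth $f$. In that case $\mathrm d\log\Phi_\mu$ converges in the same norm. Its limit is $\mathrm d\log\rho$ if $\LL=\LL[q]$.
\end{lemma}

\begin{proof}
By \eqref{eq:exp}, $T_\zeta f=Q_\mu f+h^2Q_\mu\LL^{(2)}f+o(h^2)$ uniformly. Either hypothesis thus implies $Q_\mu f\to f$ for all smooth $f$. Applying this to $\LL^{(2)}f$ gives the equivalence. Differentiating the Gaussian yields Tweedie's formula \cite{Efron},
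\begin{equation}\label{eq:tw}
\mathrm d\log\Phi_\mu=h^{-2}\langle Q_\mu\iota-\iota,\ \mathrm d\iota\rangle\,.
\end{equation}
Now take for $f$ the coordinates of $\iota$, and recall that $\Delta^{(1)}\iota$ is normal to $\iota(\M)$.
\end{proof}

Call a sequence of positive functions $\omega$ {\em tame} if $\omega(y)\le C\omega(x)$ whenever $|xy|\le h$. Chaining along a geodesic then gives
\begin{equation}\label{eq:tame}
\omega(y)\le\omega(x)e^{C(1+|xy|/h)},\qquad\int\Gamma(x,y)\omega(y)\,dV(y)\le C\omega(x)\,.
\end{equation}

\begin{lemma}\label{lem:har}
Suppose $u=\int G(\cdot,z)\,d\eta(z)>0$ and $\eta\ge u\sigma$, where $\sigma(B(y,h))\ge c_0h^d$ for all $y$. Then $u$ is tame, with a constant that depends only on $c_0$ and the model.
\end{lemma}

\begin{proof}
Let $N(x)=h^{-d}\eta(B(x,h))$. Then $u\ge cN(x)$ on $B(x,2h)$. If $|xy|\le h$, integrating this over $B(y,h)$ against $\sigma$ gives $N(y)\ge cc_0N(x)$, so $N$ is tame. Summing $G\le\Gamma$ over a net of balls of radius $h$ and using \eqref{eq:tame}, we get $u\le CN$. Thus $u\asymp N$.
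\end{proof}

\subsection{The degree function of a consistent design}

We say that a sequence of measures $\sigma$ is {\em flat} on sets $S\subset\M$ if
\[
\sup_{y\in S}\,[|F|]_{B(y,h)}\to0,\qquad\text{where }F=\log(\Phi_\sigma/\rho)\,.
\]
For instance, $\mu_q$ is flat on $\M$. Flatness determines $\sigma$ at the scale $h$.

\begin{lemma}\label{lem:flat}
Let $\sigma$ be flat on $S$, and let $x\in S$ be a sequence of points. Suppose either that $S=\M$, or that $\operatorname{dist}(x,\M\setminus S)/h\to\infty$ and $\int_{\M\setminus S}\Gamma(x,\cdot)\,d\sigma\to0$ for all constants in $\Gamma$. Then:
\begin{enumerate}[(a)]
\item $\sigma(B(y,h))\le Ch^d$ for all $y\in S$.
\item In the coordinates $z=\exp_x(hw)$, the measure $h^{-d}\sigma-e^{-U(x)}dw$ tends to zero vaguely on $\mathbb R^d$.
\item Suppose $|\phi(z)-\phi(x)|\le C|xz|$ on $S$, and $\phi(\exp_x(hw))=\phi(x)+h\,\xi\cdot w+o(h)$ locally uniformly in $w$, where $\phi$ and $\xi$ may depend on $n$. Then
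\[
\int_SG(x,z)\,e^{(\phi(x)-\phi(z))/h}\,d\sigma(z)=\exp\big(|\xi|^2-U(x)+o(1)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\in S$, some $y'\in B(y,h)$ has $F(y')\le1$. Since $\Phi_\sigma(y')\ge ch^{-d}\sigma(B(y,h))$, part (a) follows.

For (b), pass to a subsequence along which $x\to x_*$, the orthonormal frames converge, and the rescaled measures $h^{-d}\sigma$ converge vaguely to some $\sigma_*$. By (a), $\sigma_*$ has uniformly bounded mass on unit balls. Part (a) and the hypothesis on $\M\setminus S$ control the Gaussian tails, so
\[
\Phi_\sigma(\exp_x(hw))\to(k_**\sigma_*)(w),\qquad k_*(w)=(2\pi)^{-d/2}e^{-g^{(1)}_{x_*}(w,w)/2}\,.
\]
By flatness, the left side tends to $\rho(x_*)$ in measure on bounded sets. Therefore
\[
k_**\sigma_*=\rho(x_*)=k_**(e^{-U(x_*)}dw)\,.
\]
Both measures are tempered, and the Fourier transform of $k_*$ has no zeros. Hence they are equal.

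Part (c) follows from (b), \eqref{eq:G} and $\int(4\pi)^{-d/2}e^{-|w|^2/4-\xi\cdot w}dw=e^{|\xi|^2}$. The integrand is at most $\Gamma$, so (a) again controls the tails.
\end{proof}

When $S=\M$, the lemma applies to every sequence of points, so its conclusions are uniform in $x$. In particular, $\sigma(B(x,h))\ge ch^d$ for all $x$, where $c$ depends only on $d$ and $\max U$.

\begin{lemma}\label{lem:prof}
Let $\sigma$ be flat on $\M$. Suppose that continuous functions $u>0$ and numbers $\theta>0$ satisfy
\begin{equation}\label{eq:fix}
u=\theta\int G(\cdot,z)u(z)^\alpha d\sigma(z),\qquad\max u=1\,.
\end{equation}
Then $u$ is tame, with a constant that depends only on $q$ and the model. Moreover, with $v=-h\log u$:
\begin{enumerate}[(a)]
\item if $\kappa=\infty$, then $-(1-\alpha)\log u\to U$ uniformly;
\item if $0<\kappa<\infty$, then $v\to v_\kappa$ uniformly;
\item if $\kappa=0$, then $v\ge v_0-o(1)$ uniformly, and $v\to v_0$ uniformly if $U$ has a single zero.
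\end{enumerate}
\end{lemma}

\begin{proof}
Evaluating \eqref{eq:fix} at a maximizer of $u$, and using Lemma \ref{lem:flat}(c) with $\phi=0$, gives $\theta\ge1-o(1)$. Hence $\theta u^\alpha\ge u/2$, and Lemma \ref{lem:har} gives tameness.

Put $\kappa_n=(1-\alpha)/h$. Let $\phi$ range over a compact subset of $C^1(\M)$, and let $x$ be a global minimizer of $v-\phi$. Then $u(z)\le u(x)e^{(\phi(x)-\phi(z))/h}$ for all $z$. Insert this in \eqref{eq:fix}, apply Lemma \ref{lem:flat}(c) to $\alpha\phi$, and take logarithms:
\begin{equation}\label{eq:touch}
\kappa_nv(x)+\alpha^2|\nabla\phi(x)|^2\ge U(x)-\log\theta+o(1)\,.
\end{equation}
The reverse inequality holds at a global maximizer of $v-\phi$.

If $\kappa=\infty$, take $\phi=U/\kappa_n$. The two inequalities show that $\kappa_nv-U+\log\theta\to0$ uniformly. Since $\min v=\min U=0$, this forces $\log\theta\to0$ and proves (a).

Now let $\kappa<\infty$, so that $\alpha\to1$. By \eqref{eq:tame},
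\begin{equation}\label{eq:lip}
|v(x)-v(y)|\le C(h+|xy|)\,.
\end{equation}
The reverse of \eqref{eq:touch} with $\phi=0$ bounds $\theta$ from above. So every subsequence has a further one along which $\log\theta\to c_*\ge0$ and $v\to v_*$ uniformly, where $v_*$ is Lipschitz and $\min v_*=0$. Test functions for viscosity solutions may be assumed to touch strictly and globally. Thus \eqref{eq:touch} and its reverse show that $v_*$ is a viscosity solution of
\[
\kappa v_*+|\nabla v_*|^2=U-c_*\,.
\]
This equation holds almost everywhere, and its left side is nonnegative. Since $\min U=0$, we get $c_*=0$. Uniqueness for \eqref{eq:HJ} proves (b).

Let $\kappa=0$. As $|\nabla v_0|^2\le U$ almost everywhere, mollification gives $C^1$ functions $\phi_j\to v_0$ uniformly with $|\nabla\phi_j|^2\le U+1/j$. Fix $0<s<1$ and let $y_j$ minimize $v_*-s\phi_j$. The supersolution property gives $s^2(U(y_j)+1/j)\ge U(y_j)$. Hence $U(y_j)\to0$, so $v_0(y_j)\to0$, and $\min(v_*-sv_0)\ge0$. Letting $s\to1$ gives $v_*\ge v_0$.

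Testing with a constant shows that $U$ vanishes at each minimizer of $v_*$. If $U$ has a single zero, $v_*$ therefore vanishes there, and $|\nabla v_*|\le\sqrt U$ gives $v_*\le v_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(i)}

Let $u$ and $\mu$ belong to the design. Put $\sigma=\mu/\lambda$, where $\lambda>0$ is chosen so that $F=\log(\Phi_\sigma/\rho)$ has mean zero. Applying the Poincar\'e inequality on dyadic balls gives
\begin{equation}\label{eq:poin}
[|F|]_{B(y,h)}\le C[|F|]_{B(y,R)}+C\sum_{s=2^jh\le R,\ j\ge0}s\,[|\nabla F|]_{B(y,s)}
\end{equation}
for $h\le R\le R_0$, where $R_0>0$ depends only on $(\M,g^{(2)})$.

\emph{Step 1: convergence in $\ell^r$ implies flatness on $\M$.} By Lemmas \ref{lem:red} and \ref{lem:grad}, $\|\nabla F\|_{L^r}\to0$, and hence $\|F\|_{L^1}\to0$. If $r>d$, use \eqref{eq:poin} with $R=R_0$ and $[|\nabla F|]_{B(y,s)}\le Cs^{-d/r}\|\nabla F\|_{L^r}$. If $r=d=1$, use $\|F\|_\infty\le\|\nabla F\|_{L^1}$.

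\emph{Step 2: so does the spectral norm hypothesis.} Here $E=T_\zeta-Q_\nu P$ has norm $O(h^2)$ on $L^2(\nu)$. Since $\Lambda=O(1/h)$, it suffices to treat subsequences on which $\log m\le C/h$.

Every ball $B(x,\sqrt h)$ contains a landmark. Otherwise, the indicator $\chi$ of $B(x,\sqrt h/2)$ would satisfy $T_\zeta\chi\le e^{-c/h}$ everywhere and $Q_\nu P\chi\ge1/2$ on $B(x,\sqrt h/4)$, contrary to $\|E\|\to0$. Next, $ch^{-d}\le u(z_k)\le Cmh^{-d}$, so the weights of any two landmarks in $\mu$ have ratio at most $Cm$. Thus $Q_\mu(x,\cdot)$ puts mass at most $Cm^2e^{(C-cD^2)/h}$ outside $B(x,D\sqrt h)$. Taking $D$ large, we see that $T_\zeta(x,\cdot)$ puts mass at most $e^{-c/h}$ outside $B(x,C\sqrt h)$.

Fix $y$ and a smooth $f$. Let $f_0=f-f(y)$, $L=\log(1/h)$, and let $\chi$ now be the indicator of $B(y,Lh)$. On $B(y,h)$ we have $Q_\nu P(1-\chi)=O(h^3)$. Since $E1=0$, on the same ball
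\[
|T_\zeta(f_0(1-\chi))|\le C\sqrt h\,T_\zeta(1-\chi)+O(h^3)\le C\sqrt h\,|E\chi|+O(h^3)\,.
\]
Hence $|Ef|\le|E(f_0\chi)|+C\sqrt h\,|E\chi|+O(h^3)$ there. By Cauchy--Schwarz,
\[
[|Ef|]_{B(y,h)}\le Ch^2L^{d/2}(Lh+\sqrt h)+O(h^3)=o(h^2),
\]
uniformly in $y$. So $(T_\zeta f-f)/h^2\to\LL[1]f$ in $\|\cdot\|_*$, and Lemma \ref{lem:grad} gives $\|\nabla F\|_*\to0$. By a covering argument, $\|\nabla F\|_{L^1}$ and all the gradient averages in \eqref{eq:poin} are at most $C\|\nabla F\|_*$. Taking $R=R_0$ proves flatness.

\emph{Step 3: counting.} By \eqref{eq:key}, the function $u/\max u$ satisfies \eqref{eq:fix} with $\theta=\lambda(\max u)^{\alpha-1}$, so Lemma \ref{lem:prof} applies to it. Every ball of radius $h$ has positive $\sigma$-mass and therefore contains a landmark. Consequently,
\[
\min u\ge ch^{-d},\qquad\max u\le Cmh^{-d},\qquad\int u\,dV\le Cm\,.
\]
If $\kappa<\infty$, we obtain $m\ge c\max u/\min u\ge\exp((A_\kappa(q)-o(1))/h)$. If $\kappa=\infty$, then for each $\delta>0$,
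\[
m\ge ch^{-d}\int\frac{u}{\min u}\,dV\ge ch^{-d}\,\operatorname{Vol}\{U<\delta\}\,\exp\Big(\frac{\max U-2\delta}{1-\alpha}\Big).
\]
In both cases $\log m\ge(1-o(1))\Lambda$.\qed

\subsection{Proof of Theorem \ref{thm:main}(ii)}

We first show how to turn a density into equally weighted landmarks.

\begin{lemma}\label{lem:quad}
Fix an integer $J\ge2$ and $c_0>0$. There is $N_0$ with the following property. Let $\pi$ be a probability measure on the closed unit ball of $\mathbb R^d$, with $\pi\ge c_0\,dw$ on $\{|w|<1/8\}$. For every $N\ge N_0$, some $N$ points of the ball average every polynomial of degree less than $J$ to its $\pi$-mean.
\end{lemma}

\begin{proof}
Let $Y(w)\in\mathbb R^D$ list the nonconstant monomials of degree less than $J$, and let $\mathcal C$ be the convex hull of its range on the ball. The mean of $Y$ over $\{|w|<1/8\}$ is interior to $\mathcal C$, because no nonconstant polynomial is constant there. By convexity, $\bar Y=\int Yd\pi$ stays a fixed distance from $\partial\mathcal C$.

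The directional derivatives of $Y$ at interior points span $\mathbb R^D$. So the sums of $D$ values of $Y$ cover a ball, say of radius $\delta$ about $Y_0$. Then sums of $tD$ values cover the ball of radius $t\delta$ about $tY_0$. Fix an integer $t$ with $t\delta>(D+1)\max|Y|$.

For large $N$, the point $(N\bar Y-tY_0)/(N-tD)$ lies in $\mathcal C$. Write it as a convex combination of $D+1$ values of $Y$ and round the weights. This gives $N-tD$ values whose sum is within $(D+1)\max|Y|$ of $N\bar Y-tY_0$. The remaining $tD$ values can be chosen to make the total exactly $N\bar Y$.
\end{proof}

\begin{lemma}\label{lem:disc}
Let $\zeta_0=\omega\,dV$, with $\omega$ continuous and tame. There are landmark sets $\zeta$ with $m\le h^{-d-o(1)}\max\omega/\min\omega$, and numbers $N>0$, such that
\begin{equation}\label{eq:disc}
|N^{\alpha-1}a_\zeta-a_{\zeta_0}|(x,y)\le h^3\omega(x)^{1-\alpha}\Gamma(x,y),\qquad|t_\zeta-t_{\zeta_0}|\le h^3\Gamma\,.
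\end{equation}
In particular, $T_\zeta-T_{\zeta_0}$ has norm $O(h^3)$ on $L^\infty$ and on $L^2$.
\end{lemma}

\begin{proof}
Fix $J\ge2$ and put $s=h^{1+4/J}$. Take a maximal $s$-separated set $\{y_j\}$, with Voronoi cells $C_j$. Choose $N\asymp s^{-d}/\min\omega$ so that $m=N\zeta_0(\M)$ is an integer and each $N\zeta_0(C_j)$ exceeds a large constant.

The graph that joins centers at distance at most $3s$ is connected and has bounded degree. Root a spanning tree and work from the leaves. Each cell passes to its parent a multiple of its own restriction of $N\zeta_0$, of mass less than one, chosen so that the total mass it retains is an integer. The root then has integer mass as well. This splits $N\zeta_0$ into measures $\zeta_j$ of integer mass, supported in $\bar B(y_j,4s)$, with $\zeta_j\ge\frac12N\zeta_0|_{C_j}$ and $\zeta_j(\M)\le2N\zeta_0(C_j)$.

By tameness, Lemma \ref{lem:quad} applies to each normalized $\zeta_j$, in normal coordinates scaled by $4s$. Replace $\zeta_j$ by $\zeta_j(\M)$ points accordingly, and call the union $\zeta$. Taylor's formula gives, for smooth $\varphi$,
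\begin{equation}\label{eq:tay}
\Big|\int\varphi\,d(N^{-1}\zeta-\zeta_0)\Big|\le C_Jh^{J+4}\int\max_{j\le J}\sup_{\bar B(z,8s)}|\nabla^j\varphi|\;d\zeta_0(z)\,.
\end{equation}

Let $u$ and $u_0$ be the degrees of $\zeta$ and $\zeta_0$. By \eqref{eq:tame}, $u_0\asymp\omega$ and $|\nabla^ju_0|\le C_jh^{-j}\omega$. Hence $|\nabla^ju_0^{-\alpha}|\le C_jh^{-j}\omega^{-\alpha}$. Taking $\varphi=H(x,\cdot)$ in \eqref{eq:tay} gives $u=(1+O(h^4))Nu_0$. Taking $\varphi=k_1(x,\cdot)k_2(\cdot,y)u_0^{-\alpha}$, and noting that $a_{\zeta_0}\le\omega(x)^{1-\alpha}\Gamma$, we then get the first bound in \eqref{eq:disc} with $C_Jh^4$ in place of $h^3$. The second bound follows because $\int a_{\zeta_0}(x,\cdot)\,d\nu\asymp\omega(x)^{1-\alpha}$.

Finally, $m\le C_Js^{-d}\max\omega/\min\omega$. Letting $J\to\infty$ slowly enough completes the proof.
\end{proof}

We now construct the design. For fixed $n$, let $\mathcal Su=\int G(\cdot,z)u(z)^\alpha d\mu_q(z)$. The map $u\mapsto\mathcal Su/\max\mathcal Su$ is continuous and compact, and it preserves the convex set $\{u\in C(\M):\min G/\max G\le u\le1\}$. Schauder's theorem provides a solution $(u,\theta)$ of \eqref{eq:fix} with $\sigma=\mu_q$. Put
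\[
\zeta_0=\theta\,u^\alpha b^{-1}\mu_q\,.
\]
Its degree is $u$ and its effective measure is $\theta\mu_q$. Thus $T_{\zeta_0}=Q_{\mu_q}P$ exactly, even for $\alpha=1$.

By Lemma \ref{lem:prof}, the density $\omega$ of $\zeta_0$ is tame, and $\max\omega/\min\omega\le C/\min u$. By \eqref{eq:exp} and Lemmas \ref{lem:red}, \ref{lem:grad} and \ref{lem:disc}, we obtain a design that realizes $\LL[q]$ in $\ell^\infty$, with
\[
\log m\le(d+o(1))\log(1/h)-\log\min u\,.
\]
For $q=1$ it satisfies $\|\bM_\alpha-\mathbf M\|_2=o(\epsilon)$. If $\kappa>0$, or if $U$ has a single zero, Lemma \ref{lem:prof} shows that the right side is $(1+o(1))\Lambda$.

It remains to treat $\kappa=0$ when $U$ has several zeros. Fix $0<\kappa'\le1$, and build $u$ and $\zeta_0$ as above for the exponent $\alpha'=1-\kappa'h$. Then $v=-h\log u\to v_{\kappa'}$. We have $v_{\kappa'}\le v_0$, since $v_{\kappa'}$ vanishes on $\{U=0\}$ and $|\nabla v_{\kappa'}|^2\le U$ almost everywhere. So $-h\log\min u\le A_0(q)+o(1)$.

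For the true exponent $\alpha$, the effective measure of this $\zeta_0$ is
\[
\mu=\theta u^{\alpha'-\alpha}\mu_q=\theta e^{(\kappa'-\kappa_n)v}\mu_q\,.
\]
By \eqref{eq:lip}, the values of the extra factor at $z$ and $x$ have ratio $1+O(\kappa'(h+|xz|))$. Applying both operators to $f-f(x)$, we find
\[
\|Q_\mu f-Q_{\mu_q}f\|_\infty\le C\kappa'h^2\|f\|_{C^1}\,.
\]
Neither $C$ nor the tameness constant depends on $\kappa'$. Let $\kappa'\to0$ slowly enough, and apply Lemmas \ref{lem:red}, \ref{lem:grad} and \ref{lem:disc} again.\qed

\subsection{Proof of Theorem \ref{thm:lim}}

The construction just given realizes $\LL[q]$ whether or not $qp$ is constant. Conversely, suppose that a design realizes $\LL$ in $\ell^\infty$. By Lemma \ref{lem:grad}, the function $\log\Phi_\mu$ minus its mean converges in $C^1$. Write the limit as $\log(qp^{(1)})$. Then a multiple of $\mu$ is flat on $\M$ for this $q$.

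Extend $f$ to a smooth function $\tilde f$ on the ambient space, with vanishing normal derivatives along $\iota(\M)$. Expand $\tilde f$ at $\iota(x)$ to second order, and integrate against $Q_\mu(x,\cdot)$. By \eqref{eq:tw}, the linear term contributes $h^2g^{(1)}(\nabla^{(1)}\log\Phi_\mu,\nabla^{(1)}f)$. By Lemma \ref{lem:flat}(a) and (b), the second moment matrix of $(\iota-\iota(x))/h$ converges uniformly to the projection onto the tangent space, and the third absolute moment is bounded. The remaining terms therefore contribute $\frac12h^2\Delta^{(1)}f+o(h^2)$. Lemma \ref{lem:grad} now gives $\LL=\LL[q]$.\qed

\subsection{Proof of Theorem \ref{thm:avg}}\label{sec:bumps}

\emph{Necessity.} Suppose that a design realizes $\LL[q]$ in $\ell^r$, and that $\log m\le Dh^{-r/d}$ along a subsequence, for a constant $D>0$. Define $\lambda$, $\sigma$ and $F$ as before \eqref{eq:poin}, so that $\int(|F|+|\nabla F|^r)\,dV\to0$. We will estimate $\lambda$ in two places and obtain incompatible answers.

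We first bound $\sigma(\M)$. Each landmark has weight between $ch^d/m$ and $Ch^d$ in $\mu$. Hence
\[
\log\Phi_\mu(x)\ge-C-\log m-\frac1{2h^2}\min_k\|\iota(z_k)-\iota(x)\|^2.
\]
The minimum is at most the $Q_\mu(x,\cdot)$-mean of $\|\iota-\iota(x)\|^2$. This mean equals $Q_\mu\|\iota\|^2-\|\iota\|^2-2\langle\iota,Q_\mu\iota-\iota\rangle$, which is $O(h^2)$ in $L^1$ by Lemma \ref{lem:grad}. Integrating in $x$ gives $\lambda\ge c/m$, and so $\sigma(\M)\le Cm^2$.

Choose $\delta>0$ with $4\delta<\max U$, and put $R=D'h^{1-r/d}$ with $D'=20D/\sqrt\delta$. Then $R\to0$ and $R/h\to\infty$. Each of the open sets $\{U<\delta\}$ and $\{U>4\delta\}$ contains at least $cR^{-d}$ disjoint balls of radius $3R$. So they contain balls $B(y_1,3R)$ and $B(y_2,3R)$, respectively, on which the average of $|F|+|\nabla F|^r$ tends to zero. For $y\in B(y_i,2R)$, the sum in \eqref{eq:poin} is at most
\[
o(1)\sum_s s\,(R/s)^{d/r}\le o(1)\,h\,(R/h)^{d/r}=o(1),
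\]
because $d/r>1$. Thus $\sigma$ is flat on $B(y_i,2R)$. Moreover, for every $c>0$,
\begin{equation}\label{eq:tail}
m^2h^{-d}e^{-cR^2/h^2}\to0\,.
\end{equation}
Lemma \ref{lem:flat} therefore applies along all sequences in $S_i=\bar B(y_i,R)$. In particular, each point of $S_i$ has a landmark within distance $h$, so $ch^{-d}\le u\le Cmh^{-d}$ on $S_i$. The oscillation of $v=-h\log u$ on $S_i$ is then at most $2Dh^{1-r/d}=\sqrt\delta R/10$.

Let $\phi_i(z)=\sqrt\delta\,|zy_i|^2/(2R)$, so that $|\nabla\phi_i|^2\le\delta$ on $S_i$. Let $y_1'$ maximize $v-\phi_1$ on $S_1$, and let $y_2'$ minimize $v+\phi_2$ on $S_2$. The oscillation bound forces $|y_iy_i'|\le R/2$. By \eqref{eq:tail}, we may use Lemma \ref{lem:flat}(c) at $y_i'$ with $S=S_i$. Recall from \eqref{eq:key} that $u=\lambda\int G(\cdot,z)u(z)\,d\sigma(z)$.

On $S_1$ we have $u(z)\ge u(y_1')e^{(\phi_1(y_1')-\phi_1(z))/h}$. Discarding the integral outside $S_1$ gives
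\[
1\ge\lambda e^{-\delta+o(1)}.
\]
On $S_2$ we have $u(z)\le u(y_2')e^{(\phi_2(z)-\phi_2(y_2'))/h}$. The landmarks outside $S_2$ contribute at most $Cmh^{-d}e^{-cR^2/h^2}=o(u(y_2'))$ to $u(y_2')$. Hence
\[
1-o(1)\le\lambda e^{\delta-4\delta+o(1)}.
\]
These two inequalities contradict each other.

\emph{Sufficiency.} We interrupt the exponential slope by small defects, spaced as in the crushed ice problem \cite{RT}. Let $L\to\infty$ with $Lh\to0$. Take a maximal $Lh$-separated set $\{y_j\}$, and put $\psi(z)=\sum_j(1-|zy_j|/h)_+$. Since $\int G(x,\cdot)\,dV\to1$ uniformly, a Neumann series gives a solution $0<u\le C$ of
\[
u=\int G(\cdot,z)\big(\tfrac12e^{-U}u+\psi\big)(z)\,dV(z)\,.
\]
It satisfies $u\ge c$ on the support of $\psi$. Let $\omega=(\frac12e^{-U}u+\psi)/b$, so that $\omega\asymp u$. The measure $\zeta_0=\omega\,dV$ has degree $u$ and effective measure
\begin{equation}\label{eq:bump}
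\mu=\tfrac12\mu_q+\mu',\qquad\mu'=(\psi/u)\,dV\le C\psi\,dV\,.
\end{equation}
By \eqref{eq:key} and Lemma \ref{lem:har}, $u$ is tame. Every point is within $Lh$ of some $y_j$, so $\min u\ge e^{-CL}$. Lemma \ref{lem:disc} gives a design with
\begin{equation}\label{eq:mL}
m\le h^{-d-o(1)}e^{CL}.
\end{equation}
For smooth $f$, we have $|f(z)-Q_{\mu_q}f(x)|\le C(h+|xz|)$, and therefore
\begin{equation}\label{eq:bumperr}
\frac{|Q_\mu f-Q_{\mu_q}f|(x)}{h^2}=\frac{\big|\int k_1(x,\cdot)(f-Q_{\mu_q}f(x))\,d\mu'\big|}{h^2\,\Phi_\mu(x)}\le\frac Ch\sum_je^{-c|xy_j|^2/h^2}.
\end{equation}
The last sum is bounded and has integral $O(L^{-d})$. So the $L^r$ norm of \eqref{eq:bumperr} is $O(h^{-1}L^{-d/r})$. By Lemmas \ref{lem:red}, \ref{lem:grad} and \ref{lem:disc}, the design realizes $\LL[q]$ in $\ell^r$ as soon as $Lh^{r/d}\to\infty$. If $h^{r/d}\log m_n\to\infty$, take $L=\min\{c\log m_n,\,h^{-(1+r/d)/2}\}$ with $c$ small. Then \eqref{eq:mL} gives $m\le m_n$.\qed

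\subsection{Proof of Theorem \ref{thm:cheap}}

Use the construction of Section \ref{sec:bumps}, which works for every $d$ and $q$, with $L=(\log\frac1h)^{3/4}$. By \eqref{eq:mL}, $m\le h^{-d-o(1)}$. The right side of \eqref{eq:bumperr} tends to zero uniformly outside the balls of radius $h(\log\frac1h)^{2/3}$ about the $y_j$, whose total volume tends to zero. Outside these balls, \eqref{eq:exp} and \eqref{eq:disc} give $(T_\zeta f-f)/h^2\to\LL[q]f$ uniformly. Only $o(n)$ of the cells $\tau^{-1}(x_i)$ lie inside the union of the balls, so \eqref{eq:red} proves (i).

Now let $\iota^{(1)}=\iota^{(2)}$. Then $a_\zeta$ is symmetric, and $T_\zeta$ is similar to the operator with the symmetric kernel $(t_\zeta(x,y)t_\zeta(y,x))^{1/2}$. The same holds for $T_{\zeta_0}$ and $\bM_1$. By \eqref{eq:red} and the first bound in \eqref{eq:disc}, the three symmetrized operators differ by $o(h^2)$ in norm. By Weyl's inequality, it suffices to treat $T=T_{\zeta_0}$.

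We use a min--max comparison in the manner of \cite{BIK}. The operator $-\LL[q]$ has the form $\int|\nabla f|^2d\pi$ on $L^2(\pi)$, where $\pi=\frac12p\,\mu_q$. Denote its eigenvalues by $\gamma_j$, and those of $(I-T)/h^2$ by $\gamma_j^h$, both in increasing order. The operator $T$ is compact and self-adjoint on $L^2(\Phi_\mu\nu)$, where
\[
\langle f,f\rangle=\int b\,P(f^2)\,d\mu,\qquad\langle f,(I-T)f\rangle=\int b\,\mathcal Vf\,d\mu,\qquad\mathcal Vf=P(f^2)-(Pf)^2.
\]
For smooth $f$ we have $\mathcal Vf=h^2|\nabla f|^2+o(h^2)$ by \eqref{eq:exp}. Also $\mu'(\M)\to0$ by \eqref{eq:bump}. Hence $\limsup\gamma_j^h\le\gamma_j$.

Conversely, for a unit vector $e\in T_z\M$, the derivative of $Pf$ along $e$ is $h^{-2}$ times the covariance of $f$ and $\langle\iota,\mathrm d\iota(e)\rangle$ under $P(z,\cdot)$. The latter function has variance $(1+o(1))h^2$. By Cauchy--Schwarz,
\[
|\nabla Pf|^2\le(1+o(1))\,h^{-2}\,\mathcal Vf\qquad\text{for all }f\in L^2.
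\]
Let $f$ be a unit vector in the span of the first $j$ eigenfunctions. Then
\[
\int|\nabla Pf|^2d\pi\le(1+o(1))\gamma_j^h,\qquad\int b\,(Pf)^2d\mu=1-O(h^2)\,.
\]
So $Pf$ is bounded in the Sobolev space $W^{1,2}$. The measure $\mu'$ has bounded density and a support of vanishing volume, so the Sobolev and H\"older inequalities give $\int(Pf)^2d\mu'\to0$. Therefore $\int(Pf)^2d\pi\to1$, uniformly in $f$. Thus $P$ is injective on this span, and the min--max principle gives $\gamma_j\le\liminf\gamma_j^h$.\qed

\section{Conclusion}

We have found all uniform pointwise limits of $\alpha$-LAD over arbitrary landmark sets. For each limit other than $\LL[1/p]$, we have determined the logarithm of the number of landmarks it requires, to leading order. The choice $\alpha=1$ excludes no limit, but it makes all of these exponentially expensive. Our designs use knowledge of the model, and serve to show that the lower bounds are sharp. The proofs use the Gaussian form of the kernels and a polynomially large sample. We leave open the exact threshold for $r=d\ge2$, and whether Theorem \ref{thm:cheap}(ii) extends to two different sensors.

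\end{document}
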